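# A SHORT CONVERGENCE PROOF FOR THE STABILIZED NEWTON ALGORITHMS OF GONZÁLEZ AND TIDBALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

González and Tidball proposed two stabilized Newton algorithms for the fixed point of a contraction $T$ of $\mathbb R^n$. We give a short proof of their convergence results, with residuals measured in the norm in which $T$ contracts. Both algorithms converge from every starting point. Convergence is quadratic if $T'$ is Lipschitz, and finite if $T$ is piecewise affine with finitely many pieces. The last two facts come from one inequality, which holds whether or not the Newton step is accepted and fails in at most one iteration. Neither a local convergence theorem nor an identification of active pieces is needed.

## RESUMEN

Damos una demostración breve de la convergencia de los dos algoritmos de Newton estabilizados de González y Tidball para una contracción $T$ de $\mathbb R^n$, midiendo los residuos en la norma de la contracción. La convergencia es global; es cuadrática si $T'$ es lipschitziana, y finita si $T$ es afín a trozos con un número finito de trozos. Los dos últimos resultados se deducen de una misma desigualdad.

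## 1. INTRODUCTION

Discretized control problems and differential games lead to equations $Tx=x$ in which $T$ is a contraction with factor close to one. Picard's iteration is then slow, and Newton's method may cycle. In [4], González and Tidball combined the two in algorithms A1 and A2. Their main result, divided among Theorems 3.2, 3.3, 4.1 and 4.2 of [4], is that both algorithms converge globally, quadratically when $T\in C^1\cap H^{2,\infty}$, and in finitely many steps when $T$ is polyhedral. We prove all of these statements. One ambiguous instruction of A2 has to be interpreted; see Section 3.2.

The proofs are omitted from [4] and deferred to a research report, which we have not been able to consult. Our point of comparison is therefore the established way of proving such results, which has three stages:

1. Descent of a merit function gives global convergence.
2. A local Newton theorem is applied near the solution, and the line search is shown to accept the full step from some iteration on (see [7], [9]).
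3. For piecewise affine maps, the generalized Jacobians are described through the active pieces, and a neighbourhood is found in which Newton's step is exact (see [3], [8] and [5, Sections 3 and 5]).

We keep the first stage and replace the other two by the following observations.

- It does not matter whether the Newton point is accepted. If it is rejected, the current point is already nearly as good, and the next point is better still.
- For polyhedral $T$, the linearization error at the solution takes finitely many values. It tends to zero, so it eventually equals zero.

The closest work known to us is that of Alphonse, Christof, Hintermüller and Papadopoulos [1, Theorem 2.4]. For Newton differentiable contractions, they prove global superlinear convergence of a different algorithm, which keeps the better of a Newton point and an inexact Picard point. Our Lemma 3.2 shows that A1 and A2 imitate this choice up to a factor 2. A residual test is also used in [2] to obtain global convergence for Markov games.

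Several ingredients are standard. The bound on the residual of a perturbed Picard step is used in [1], the Newton error identity is classical [6], and selecting one piece along a ray is the usual way to differentiate piecewise smooth maps [8]. The only outside results we use are elementary calculus, Banach's fixed point theorem and Rademacher's theorem.

## 2. DESCRIPTION OF THE PROBLEM

### 2.1 Data and Solution.

Fix any norm on $\mathbb R^n$, and give matrices the induced norm. Throughout, $T:\mathbb R^n\to\mathbb R^n$ satisfies, for some $0<\rho<1$,

$$\|Tx-Ty\|\le(1-\rho)\|x-y\|\qquad\forall\,x,y. \tag{1}$$

By Banach's theorem, $T$ has a unique fixed point $\bar x$.

### 2.2 Generalized Differentials.

Let $\Theta(x)$ be the set of limits of sequences $T'(x_k)$, where $x_k\to x$ and $T$ is differentiable at each $x_k$. By (1), these derivatives have norm at most $1-\rho$. A Lipschitz map is differentiable almost everywhere (Rademacher), so $\Theta(x)\neq\emptyset$. Every $A\in\Theta(x)$ satisfies $\|(I-A)h\|\ge\rho\|h\|$ for all $h$, and so

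$$\|A\|\le1-\rho,\qquad\|(I-A)^{-1}\|\le1/\rho. \tag{2}$$

## 3. THE ALGORITHMS AND THEIR CONVERGENCE

### 3.1 Lyapunov's Function. Basic Estimates.

Put $r(x)=\|Tx-x\|$ and $V(x)=r(x)^2$. From (1) and the triangle inequality,

$$\rho\|x-\bar x\|\le r(x),\qquad r(y)\le r(x)+2\|y-x\|,\qquad r(Tx)\le(1-\rho)\,r(x). \tag{3}$$

### 3.2 Algorithms A1 and A2. Definition.

The two algorithms differ only in the threshold $\theta$ of Step 2.

**Step 0:** Take real sequences with $\lambda_1=1$, $\eta_1=0$, $\lambda_p\to0$, $\eta_p\to1$. Take $x^0\in\mathbb R^n$ and set $\nu=0$. For A2, take also $\alpha_0\in[0,1)$ and set $\bar p=1$.

**Step 1:** If $Tx^\nu=x^\nu$, stop. Otherwise choose any $A_\nu\in\Theta(x^\nu)$ and set
$$w^\nu=Tx^\nu-x^\nu,\qquad v^\nu=(I-A_\nu)^{-1}w^\nu,\qquad p=1.$$

**Step 2:** Set $y^{\nu,p}=x^\nu+\lambda_pv^\nu+\eta_pw^\nu$.

- In A1, set $\theta=(1+\beta_\nu)/2$, where $\beta_\nu=V(Tx^\nu)/V(x^\nu)$.
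- In A2, replace $\bar p$ by $\max\{\bar p,p\}$ and set $\theta=1-(1-\alpha_0)2^{1-\bar p}$.

**Step 3:** If $V(y^{\nu,p})<\theta V(x^\nu)$, set $x^{\nu+1}=y^{\nu,p}$, increase $\nu$ by one and go to Step 1. Otherwise increase $p$ by one and go to Step 2.

The first trial point $N^\nu=y^{\nu,1}=x^\nu+v^\nu$ is the *Newton point*.

**Remark:** In [4], the threshold $\alpha$ of A2 becomes $(1+\alpha)/2$ whenever the counter $\bar p$ grows by one; Step 2 is the closed form of this rule. The updated threshold is applied there when $p>\bar p$. We understand this comparison to use the value of $\bar p$ at the start of the iteration. With the current value, the update would never take effect inside the loop, and for $\alpha_0=0$ the first loop would never end.

### 3.3 Global Convergence.

Let $\varepsilon_p=2(|\lambda_p|/\rho+|\eta_p-1|)$. Since $\varepsilon_p\to0$, we can fix $P$ with

$$2\varepsilon_P+\varepsilon_P^2<\rho/2,\qquad 2^{1-P}\le\rho/2. \tag{4}$$

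Define $\gamma<1$ by $\gamma=(1+(1-\rho)^2)/2$ for A1, and by $\gamma=1-(1-\alpha_0)2^{1-P}$ for A2.

**Theorem 3.1:** *In both algorithms, every loop 2-3-2 ends after at most $P$ trials, and $V(x^{\nu+1})\le\gamma V(x^\nu)$. The algorithm either stops at $\bar x$ or converges to it, and*

$$\|x^\nu-\bar x\|\le\gamma^{\nu/2}\,r(x^0)/\rho. \tag{5}$$

**Proof.** In both algorithms write $\beta_\nu=V(Tx^\nu)/V(x^\nu)$. By (3), $\beta_\nu\le(1-\rho)^2\le1-\rho$. Since $y^{\nu,P}-Tx^\nu=\lambda_Pv^\nu+(\eta_P-1)w^\nu$, estimates (2) and (3) give

$$r(y^{\nu,P})\le r(Tx^\nu)+\varepsilon_P\,r(x^\nu)=(\sqrt{\beta_\nu}+\varepsilon_P)\,r(x^\nu).$$

Squaring and using (4), we get $V(y^{\nu,P})<(\beta_\nu+\rho/2)V(x^\nu)$.

If trial $P$ is reached, its threshold is at least $\beta_\nu+\rho/2$. Indeed, in A1 it equals $\beta_\nu+(1-\beta_\nu)/2$, and in A2 it is at least $1-2^{1-P}\ge1-\rho/2$. So that trial is accepted.

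Hence $p$ and $\bar p$ never exceed $P$, and no threshold exceeds $\gamma$. This proves the descent inequality, and (5) follows from (3). ∎

### 3.4 Comparison with the Newton Point.

Call an iteration *exceptional* if its Newton point is rejected with a threshold $\theta<1/2$. This never happens in A1, nor in A2 with $\alpha_0\ge1/2$. In any run of A2 it happens at most once, because after the first rejection $\bar p\ge2$ and so $\theta\ge1/2$.

The linearization of $T$ at $x^\nu$, evaluated at the solution, has error

$$d_\nu=Tx^\nu+A_\nu(\bar x-x^\nu)-\bar x.$$

**Lemma 3.2:** *At every iteration that is not exceptional, $V(x^{\nu+1})\le2V(N^\nu)$ and*

$$\|x^{\nu+1}-\bar x\|\le\frac{2\sqrt2}{\rho^2}\,\|d_\nu\|. \tag{6}$$

**Proof.** If $N^\nu$ is accepted, then $x^{\nu+1}=N^\nu$. If it is rejected, then $V(N^\nu)\ge\frac12V(x^\nu)\ge\frac12V(x^{\nu+1})$. This proves the first inequality.

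By the definition of $N^\nu$, we have $(I-A_\nu)(N^\nu-\bar x)=d_\nu$. Therefore, by (3) and (2),

$$\rho\|x^{\nu+1}-\bar x\|\le r(x^{\nu+1})\le\sqrt2\,r(N^\nu)\le2\sqrt2\,\|N^\nu-\bar x\|\le\frac{2\sqrt2}{\rho}\|d_\nu\|.\qquad∎$$

## 4. SPECIAL CASES

In each case it remains only to estimate $d_\nu$.

### 4.1 Quadratic Convergence.

If $T\in C^1\cap H^{2,\infty}$, then $T'$ is Lipschitz, and this is all that we need.

**Theorem 4.1:** *Suppose that $T$ satisfies (1), is of class $C^1$, and has an $L$-Lipschitz derivative. Then A1 and A2 satisfy*

$$\|x^{\nu+1}-\bar x\|\le\frac{\sqrt2\,L}{\rho^2}\,\|x^\nu-\bar x\|^2$$

*at every iteration except the exceptional one, if there is one. In particular, this holds for all $\nu\ge\hat\nu(x^0)$, and for A1 we may take $\hat\nu=0$.*

**Proof.** Here $A_\nu=T'(x^\nu)$. With $h=\bar x-x^\nu$ and $\bar x=T\bar x$,

$$d_\nu=\int_0^1\big(T'(x^\nu)-T'(x^\nu+th)\big)h\,dt.$$

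Thus $\|d_\nu\|\le\frac L2\|h\|^2$. Insert this in (6). ∎

### 4.2 Finite Convergence.

Call $T$ *polyhedral* if there are finitely many affine maps $\ell_q(x)=M_qx+a_q$ such that, for every $x$, we have $Tx=\ell_q(x)$ for at least one $q$. As in [4], nothing is assumed about the shape of the sets on which the pieces apply.

Choose $\delta>0$ no larger than any of the nonzero numbers $\|\ell_q(\bar x)-\bar x\|$. Then choose an integer $m\ge0$ with $2\gamma^{m/2}r(x^0)<\rho\delta$.

**Theorem 4.2:** *If $T$ satisfies (1) and is polyhedral, then A1 and A2 stop at $\bar x$ after at most $m+2$ iterations.*

**Proof.** Let $E$ be the finite set of the points $\ell_q(\bar x)$. We claim that

$$Tx+A(\bar x-x)\in E\qquad\forall\,x,\ \forall\,A\in\Theta(x). \tag{7}$$

Since $T$ is continuous and $E$ is closed, it suffices to treat the case where $T$ is differentiable at $x$ and $A=T'(x)$. Put $h=\bar x-x$. There is one index $q$ such that

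$$T(x+h/k)=\ell_q(x)+M_qh/k$$

for infinitely many positive integers $k$. Letting $k\to\infty$ through these integers gives first $Tx=\ell_q(x)$ and then $T'(x)h=M_qh$. Adding the two equalities gives $Tx+Ah=\ell_q(\bar x)$, which proves (7).

By (7), either $d_\nu=0$ or $\|d_\nu\|\ge\delta$. On the other hand, $d_\nu=(Tx^\nu-T\bar x)-A_\nu(x^\nu-\bar x)$, so (1), (2) and (5) give

$$\|d_\nu\|\le2\|x^\nu-\bar x\|<\delta\qquad\text{for }\nu\ge m.$$

Thus, if iterations $m$ and $m+1$ are both carried out, then $d_m=d_{m+1}=0$. One of them is not exceptional, and by (6) it produces $\bar x$. ∎

## 5. A COUNTEREXAMPLE

The exceptional iteration cannot be removed from Lemma 3.2. Take $Tx=x/2$ on $\mathbb R$ and $x^0=1$. Run A2 with $\alpha_0=0$, and with $\lambda_p=0$, $\eta_p=1$ for $p\ge2$.

Then $d_0=0$ and $N^0=0=\bar x$, but the test with $\theta=0$ rejects this point. The second trial is accepted and gives $x^1=1/2$, so (6) fails for $\nu=0$. The next iteration gives $x^2=0$. Here $\delta$ is arbitrary and $m=0$ is allowed, so the bound of Theorem 4.2 is attained.

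## CONCLUSIONS

For a contraction of $\mathbb R^n$, with residuals measured in the norm of the contraction, we have shown the following.

- One trial index $P$ bounds every line search of A1 and A2, and this gives global geometric convergence.
- In all iterations but at most one, the new error is bounded by a fixed multiple of the linearization error $\|d_\nu\|$.
- If $T'$ is Lipschitz, Taylor's formula turns this bound into quadratic convergence, with a constant independent of the starting point.
- If $T$ is polyhedral, $d_\nu$ ranges over a finite set, and the same bound gives finite termination.
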